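# Over-the-Air Federated Linear Q-Learning Can Converge with One Agent and Diverge with Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—In over-the-air federated policy evaluation, $N$ agents learn $N$ times faster than one, and the guarantee involves only two moments of the fading. We show that neither fact extends to $\epsilon$-greedy Q-learning with linear function approximation. Let the discount factor satisfy $\gamma^2>\epsilon/2$. Take finitely many networks that differ in the number of agents or in the unit-mean fading law, and label each one good or bad at will. We construct one Markov decision process on which, for small and slowly decreasing Robbins–Monro step sizes, every good network learns the optimal Q-function from every initial parameter. Every bad network, started in a certain open quarter-plane, keeps a suboptimal policy forever with high probability. If $\gamma^2>1-\epsilon/2$, the bad networks can be made to diverge instead. In particular, one agent can converge while every larger team diverges, even over an ideal channel. In these examples the optimal Q-function is exactly representable and the steady-state dynamics are globally contractive. Under those two conditions and ergodicity, we prove that refreshing the behavior policy slowly enough restores a linear speedup on every network.**

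***Index Terms*—Federated reinforcement learning, Q-learning, over-the-air computation, divergence, linear speedup.**

## I. Introduction

Federated reinforcement learning rests on a simple expectation. If $N$ agents interact with copies of one Markov decision process (MDP), averaging their updates should keep the mean update and divide its variance by $N$. Dal Fabbro, Mitra, Heath, Schenato and Pappas [1] confirmed this for temporal difference (TD) learning when the average is computed over a noisy fading channel. Their bound has a linear speedup in $N$ and depends on the fading only through its mean and variance.

That theorem concerns the evaluation of a fixed policy, whereas the eventual goal is control. The last experiment in [1] runs $\epsilon$-greedy Q-learning over the same channel. It suggests that the speedup persists, and the analysis is left open. We therefore ask: *if one agent can learn an optimal policy by Q-learning, can $N$ agents learn it faster over the air?*

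In general, they may not learn it at all. The agents act on a parameter that they also update. Near a tie between two actions, an arbitrarily small update changes what all of them do next. An agent's actions then reveal how strongly its own transmission was received, and the environment can respond to that information. This effect does not weaken as the step size tends to zero.

**Related work.**

• *Federated RL.* Linear speedups under Markovian sampling are known for TD learning [1], [2], for tabular Q-learning with fixed behavior policies [2], [3], and for SARSA with a sufficiently smooth policy update [4]. These results do not cover greedy switching.

• *Single-agent linear Q-learning.* Off-policy divergence is classical [5], [6]. Convergence holds under drift conditions on a fixed behavior policy [7], [8]. Boundedness holds for smoothed, nearly greedy policies [9], [10], although convergence can still fail [11].

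• *Chattering.* Gordon [12] showed that greedy policies can oscillate indefinitely. The closest work is that of Gopalan and Thoppe [13]. They describe $\epsilon$-greedy linear Q-learning by a differential inclusion when states are drawn from stationary distributions, and they exhibit suboptimal attractors. The failures in [5], [6], [13] are visible in the steady-state update direction, which does not involve the network. In our examples that direction always points toward the optimum.

**Contributions.** Theorem 1 shows that, when $\gamma^2>\epsilon/2$, success and failure can be assigned arbitrarily to any two separated sets of networks with bounded fading and noise power. For a fixed channel, the team sizes that succeed can form any finite or cofinite set. For a fixed team size, any two distinct unit-mean fading laws can have opposite outcomes. The MDP depends on the assignment, and failure is proved from an open set of initial parameters.

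The theorem holds for every policy refresh period that is fixed before the MDP. Theorem 2 shows that, under our standing assumptions, a period adapted to the MDP gives a linear speedup on every network.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, and $x_+=\max\{x,0\}$.

## II. System Model and `OAC-FedQ`

There are $N$ agents, each interacting with its own copy of a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma)$, where $\gamma\in(0,1)$. Their initial states are arbitrary. The optimal value functions are $Q^*$ and $V^*$.

**Control with linear function approximation.** The features $\phi(s,a)$ span $\mathbb R^d$ and satisfy $\|\phi(s,a)\|\le1$. Let $Q_\theta(s,a)=\langle\phi(s,a),\theta\rangle$ and $V_\theta(s)=\max_aQ_\theta(s,a)$.

Fix $\epsilon\in(0,1)$. The policy $\pi_\theta$ plays a uniformly random action with probability $\epsilon$. Otherwise it maximizes $Q_\theta$, using a fixed rule for ties. The behavior policy is refreshed every $K$ steps, so at time $k$ the agents play $\pi_{\theta_{K\lfloor k/K\rfloor}}$. Ordinary online Q-learning has $K=1$. Agent $i$ computes

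$$g_{i,k}(\theta)=\big(r(s_{i,k},a_{i,k})+\gamma V_\theta(s_{i,k+1})-Q_\theta(s_{i,k},a_{i,k})\big)\,\phi(s_{i,k},a_{i,k}).$$

**Over-the-air computation model.** As in [1], the server updates

$$\theta_{k+1}=\theta_k+\alpha_k\Big(\frac1N\sum_{i=1}^Nh_{i,k}\,g_{i,k}(\theta_k)+w_k\Big).\tag{1}$$

The noise $w_k$ is centered Gaussian with covariance $\tilde\sigma_w^2I_d/N^2$. The gains are i.i.d. copies of a variable $h\ge0$ with $p_h=\mathbb Eh^2<\infty$. We normalize $\mathbb Eh=1$, since any positive mean can be absorbed into $\alpha_k$ and $\tilde\sigma_w$. Gains, noise, exploration and transitions use independent randomness at every step.

We call (1) `OAC-FedQ`. A *network* $\mathcal N$ consists of $N$, the law of $h$, and $\tilde\sigma_w$. The ideal channel has $h\equiv1$ and $\tilde\sigma_w=0$.

A deterministic step-size schedule is *$\bar\alpha$-small* if $0<\alpha_0\le\bar\alpha$ and $(1-\bar\alpha)\alpha_k\le\alpha_{k+1}\le\alpha_k$. This includes small constant steps, and polynomially decreasing steps with a large offset. Put $t_k=\sum_{j<k}\alpha_j$.

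**Objective and challenges.** We want to know how the outcome of (1) depends on the network when steps are small. Unlike in [1], the trajectories are coupled through $\theta_k$, and their transition kernel is discontinuous in $\theta_k$.

## III. Main Result

**Assumption 1.** *Every $\pi_\theta$ induces an irreducible and aperiodic Markov chain.*

There are finitely many such policies. Hence there is a mixing time $\tau$ such that each of these chains is within total variation distance $2^{-\lfloor k/\tau\rfloor}$ of stationarity after $k$ steps. Let $\bar g(\theta)$ be the stationary mean of $g_{i,k}(\theta)$ under $\pi_\theta$.

**Assumption 2.** *$Q^*=Q_{\theta^*}$ for some $\theta^*$.*

**Assumption 3.** *There is $\mu>0$ such that $\langle\theta-\theta^*,\bar g(\theta)\rangle\le-\mu\|\theta-\theta^*\|^2$ for all $\theta$.*

Assumption 3 is the control counterpart of the inequality that drives the analysis in [1, Lemma 2]. It rules out spurious solutions of $\bar g(\theta)=0$.

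Let $\delta_k=\|\theta_k-\theta^*\|$ and $\sigma^2=\max_{s,a}\operatorname{Var}(\gamma V^*(s')\mid s,a)$. The guarantee one would hope for is

$$\mathbb E\delta_T^2\le C_0e^{-\lambda t_T}\delta_0^2+C_0v_N\sum_{k<T}\alpha_k^2e^{-\lambda(t_T-t_k)},\qquad v_N=\frac{p_h\sigma^2}{N}+\frac{d\tilde\sigma_w^2}{N^2},\tag{2}$$

with $\lambda>0$ and a universal constant $C_0$. It implies mean-square convergence when $\alpha_k\to0$ and $t_k\to\infty$. For large $T$, the constant step $\alpha=\log(NT)/(\lambda T)$ gives error $O(\log(NT)/(NT))$, which is the linear speedup.

**Definition 1.** *The signature of a network is the function $\Psi_{\mathcal N}(v)=\mathbb E\min\{h/N,v\}$, $v\ge0$. Two sets of networks $\mathcal G,\mathcal B$ are separated if $\|\Psi_{\mathcal N}-\Psi_{\mathcal N'}\|_\infty$ is bounded away from zero over $\mathcal N\in\mathcal G$, $\mathcal N'\in\mathcal B$.*

The signature tends to $1/N$ as $v\to\infty$, and its right derivative is $\mathbb P(h/N>v)$. It therefore determines both $N$ and the fading law.

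**Theorem 1.** *Fix $K\ge1$ and $\gamma,\epsilon\in(0,1)$ with $\gamma^2>\epsilon/2$. Let $\mathcal G,\mathcal B$ be nonempty separated sets of networks on which $p_h$ and $\tilde\sigma_w$ are bounded.*

*There is a finite MDP with two actions, $d=2$ features and a unique optimal policy that satisfies Assumptions 1–3. For this MDP there are $\bar\alpha,\lambda>0$ and an open quarter-plane $\Omega$ such that the following hold for every $\bar\alpha$-small schedule.*

*(i) On every network in $\mathcal G$, the bound (2) holds for all $\theta_0$ and $T$.*

*(ii) For each $\theta_0\in\Omega$ there is a constant $C(\theta_0)$, independent of the network and the schedule, with the following property. On every network in $\mathcal B$ and for every $T\le\infty$, with probability at least $1-C(\theta_0)\sum_{k<T}\alpha_k^2$,*

$$\delta_k\ge\|\theta^*\|\quad\text{and}\quad\|V^*-V^{(k)}\|_\infty\ge\|V^*\|_\infty>0\qquad\text{for all }k\le T.\tag{3}$$

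*Here $V^{(k)}$ is the value function of the greedy policy for $\theta_k$.*

*If $\gamma^2>1-\epsilon/2$, the MDP can instead be chosen so that the same statements hold with (3) replaced by*

$$\delta_k\ge e^{\lambda t_k}\|\theta^*\|>0\qquad\text{for all }k\le T.\tag{4}$$

**Corollary 1.** *Under the same conditions on $\gamma$ and $\epsilon$, Theorem 1 applies in each of the following cases.*

*(a) The channel is fixed, and the team sizes are split into two nonempty classes, one of them finite. For example, $N=1$ is good and every $N\ge2$ is bad.*

*(b) The team size is fixed, and two distinct unit-mean fading laws are given. Either law may be declared good and the other bad, however many moments they share.*

*(c) Finitely many networks, pairwise different in $N$ or in the fading law, are split into two nonempty classes.*

Indeed, in (a) the quantity $|1/N-1/N'|$ is bounded away from zero across the two classes. In (b) and (c) there are finitely many signatures, all distinct.

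**Discussion.** Smaller steps only strengthen the failure guarantee. Its probability tends to one over the infinite horizon as $\sum_k\alpha_k^2\to0$. It also tends to one over the horizon $T$ for the tuning $\alpha\propto\log(NT)/T$ used in [1]. The values $\gamma=0.95$ and $\epsilon\in[0.2,0.9]$ from the control experiment in [1] satisfy the condition for divergence.

With the ideal channel, Corollary 1(a) is a statement about ordinary Q-learning with synchronous parallel actors. The MDPs are large and built for the purpose, so the theorem does not predict failure on a typical benchmark. It shows that Assumptions 1–3, even together with global single-agent convergence, do not imply that a federation converges.

A guarantee is recovered when the refresh period may depend on the MDP.

**Theorem 2.** *There is a universal $c_1>0$ such that, under Assumptions 1–3, if $K\ge16\tau/\mu$ and $\bar\alpha\le c_1\mu/(Kp_h)$, then (2) holds with $\lambda=\mu/2$ for every network, every $\theta_0$ and every $\bar\alpha$-small schedule.*

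The parameter is still updated at every step, and only the behavior policy is held. Holding the policy during a trajectory is an old device [14]. Theorem 1 shows that no single holding period works for all MDPs.

**Remark 1.** *A restriction on $\gamma$ in Theorem 1 is necessary. If $\gamma^2<\epsilon/|\mathcal A|$, then Assumptions 1 and 2 give (2) for every $K$ and every network, with some $\lambda>0$ and small enough $\bar\alpha$. This is a version of the drift conditions in [7], [8]. A short proof is in the Appendix.*

## IV. Outline of the Proof of the Main Result

### A. Key steps of the proof

The parameter is $\theta=(x,z)$. At most states, the greedy action is the sign of $z$. When $x$ is too large, whichever action is played loses estimated value, so $z$ is pushed toward zero and its sign chatters.

Occasionally one agent makes an unusually large update to $z$, which the server receives with weight $h/N$. The team undoes this displacement by playing one action more often than the other. The surplus of that action in the agent's own history is proportional to $h/N$, whatever the step size. Reading an input from the average of a switching signal is the equivalent-control idea of sliding-mode theory [15].

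The MDP records these surpluses and estimates the signature from them. If the estimate belongs to a bad network, the agent is sent through states that increase $x$. Under a frozen policy there is no chattering, so those states are rarely reached and Assumption 3 holds.

**The MDP.** The actions are $\pm1$. Put $q=1-\epsilon$. Let $\bar p$ bound $p_h$, and choose $\rho>0$ so that good and bad signatures are more than $4\rho$ apart. The integers $J,n,m$ and the numbers $\Gamma>1$, $\varsigma\in\{\pm1\}$, $\nu$, $R$ are chosen below. Set

$$M=(n+1)m,\qquad\Lambda=m^{3/4},\qquad\kappa=\frac1{2(1+\Lambda)},\qquad\eta=\nu^{3/4}.$$

There are three kinds of states.

*1) Words.* These are the sequences of actions of length $0,\dots,M-1$. The empty word is the *hub*. At the hub, action $a$ leads to the word $(a)$ with probability $\nu$, which starts an *excursion*, and leads back to the hub otherwise. At every other word, the action is appended. Words of length $m,2m,\dots,nm$ are *kick words*. The features are

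$$\phi(s,a)=\big(\eta,\ \kappa(a-\Lambda\mathbf 1\{s\text{ is a kick word}\})\big).$$

When the $M$-th action is played, split the sequence into $n+1$ phases of length $m$, with sums $S_0,\dots,S_n$. Let $\hat\Psi(v)=\frac1n\sum_{l=1}^n\min\{S_l/\Lambda,v\}$. The sequence raises an *alarm* if

$$|S_0|\le qm/2\quad\text{and}\quad\|\hat\Psi-\Psi_{\mathcal N}\|_\infty\le2\rho\ \text{ for some }\mathcal N\in\mathcal B.\tag{5}$$

*2) Gates.* The agent then moves to one of two gates, according to whether (5) holds. Both have features $(\eta a,0)$. Under either action, the alarm gate leads to rung $1$ and the other gate leads to rung $J$.

*3) A ladder with rungs $1,\dots,J$.* Let $\ell_j=\Gamma^{j-J}$ for $j\le J$, and $\ell_{J+1}=0$. At rung $j$, action $+1$ (*climb*) has features $(\varsigma\ell_j,0)$ and leads to the next rung, or to the hub if $j=J$. Action $-1$ has zero features and leads to the hub. The growing features adapt the classical example of [6].

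Delete any state that cannot be reached from the hub. Every state leads back to the hub, which has a self-loop, so Assumption 1 holds. Set

$$\theta^*=(-R,1),\qquad r(s,a)=Q_{\theta^*}(s,a)-\gamma\,\mathbb E[V_{\theta^*}(s')\mid s,a].$$

Then $Q_{\theta^*}$ solves the Bellman optimality equation, which gives Assumption 2. The two actions have different optimal values at every state, so the optimal policy is unique. The only random transition is between states with identical features, so $g_{i,k}(\theta^*)=0$ and $\sigma=0$.

### B. Main Technical Lemmas

We divide time into blocks of length $B$, a multiple of $K$. Within one block, we condition on its past, relabel its first time as $0$, and write $\theta=\theta_0$, $e=\theta-\theta^*$ and $\alpha=\alpha_0$. Define

$$G_{i,k}(\cdot)=g_{i,k}(\cdot)-g_{i,k}(\theta^*),\qquad D=\frac1{NB}\sum_{i}\sum_{k<B}\mathbb E\,G_{i,k}(\theta),\qquad\Delta^2=\mathbb E\max_{k\le B}\|\theta_k-\theta\|^2.$$

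In $D$, the argument $\theta$ is frozen, but the states and actions are those of the running algorithm. Each $G_{i,k}$ is $2$-Lipschitz and vanishes at $\theta^*$.

The first two lemmas hold for any MDP satisfying Assumption 2. They follow the standard freezing argument [16], [1]. In them, $c_0>0$ is a small universal constant.

**Lemma 1.** *If $\bar\alpha Bp_h\le2c_0$, then*

$$\Delta^2\le288\alpha^2B\,(Bp_h\|e\|^2+v_N),\qquad\|\mathbb E(\theta_B-\theta)-\alpha BD\|\le2\alpha B(\Delta+\bar\alpha B\|e\|).$$

**Lemma 2.** *Let $0<\lambda\le2$ and $\bar\alpha Bp_h\le c_0\lambda$. If every block, from every starting condition, satisfies*

$$\langle e,D\rangle\le-\lambda\|e\|^2,\tag{6}$$

*then (2) holds.*

We now return to our MDP, where $e=(e_x,e_z)=(x+R,z-1)$. For $x\ne0$, let $u(x)$ be the probability of climbing under $\pi_\theta$. It equals $1-\epsilon/2$ if $\varsigma x>0$, and $\epsilon/2$ otherwise. Define

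$$\psi(x)=\varsigma\big[(\varsigma x)_+-(-\varsigma R)_+\big],\qquad f(x)=\sum_{j=1}^Ju(x)^j\big(\gamma\ell_j\ell_{j+1}\psi(x)-\ell_j^2e_x\big).$$

Apart from a term due to the return to the hub, $f(x)$ is the mean total update to $x$ in a pass that starts at rung $1$. We call the construction for (3) the *trap case*, and the one for (4) the *divergent case*.

**Lemma 3.** *In each case, one can choose $\varsigma,\Gamma,J$ and $c\in(0,\epsilon/4]$, depending only on $\gamma$ and $\epsilon$, such that $e_xf(x)\le-ce_x^2$ for $x<0$ and $f(x)\ge ce_x$ for $x\in I$. In the trap case, $\varsigma=-1$ and $I=(0,cR]$. In the divergent case, $\varsigma=1$ and $I=[R/c,\infty)$.*

**Order of the constants.** After the ladder, choose $\zeta>0$ so small that

$$2J\zeta-(1-\zeta)\epsilon/2\le-c,\qquad(1-2\zeta)c-2\zeta\ge3c/4.\tag{7}$$

Choose $n$ with $(\frac12+2\bar p)n^{-1/4}\le\rho\zeta/2$. Then take $m$ large, then $\nu$ small, and finally $R$ large. Set

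$$B=K\lceil\nu^{-2}\rceil,\qquad\lambda=c\nu/16,\qquad\bar\alpha=R^{-2}.$$

Constants written $C$ depend only on $\gamma,\epsilon,K,\bar p$. Constants in $O(\cdot)$ may also depend on $n$ and $m$, but not on $\nu$ or $R$. A term $o(1)$ tends to zero as $R\to\infty$ with all earlier choices fixed. All estimates are uniform over networks in $\mathcal G\cup\mathcal B$, schedules and starting conditions. In particular, Lemma 1 gives

$$\Delta=o(1)\,(\|e\|+1)/R.\tag{8}$$

**Random inputs.** Write each action as the current greedy action times an independent sign $\omega_{i,k}$ of mean $q$. Let $b_k$ be the greedy action at words, which is the sign of $z$ at the last refresh. Let $\chi_{i,k}$ be independent Bernoulli($\nu$) coins. An agent at the hub starts an excursion exactly when its coin is $1$. Excursions last at most $L=M+J+1$ steps, so

$$\text{for }k\ge L,\text{ agent }i\text{ is at the hub unless }\chi_{i,j}=1\text{ for some }j\in[k-L,k).\tag{9}$$

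For $k_0\in\mathcal T=\{L,\dots,B-L\}$, let $H_{i,k_0}$ be the event that $\chi_{i,k_0}=1$ and the preceding $L$ coins of agent $i$ are $0$. On this event an excursion starts at $k_0$. Its probability is $\nu(1-\nu)^L\ge\nu/2$. Let $\beta$ be the average, over $i$ and $k_0\in\mathcal T$, of the conditional probability given $H_{i,k_0}$ that this excursion raises an alarm. Finally, put

$$F=\kappa(1-\gamma)\eta e_x,\qquad\bar b=\frac1B\sum_{k<B}\mathbb Eb_k.$$

**Lemma 4.** *The components of $D$ satisfy*

$$D_z=-q\bar bF+\kappa^2\big(\gamma q\bar b(|z|-1)-e_z\big)+O(\nu\|e\|),\qquad D_x=\nu\,\Xi+O(\nu^{3/2}|e_x|+\eta|e_z|),$$

*where $\Xi$ has the following properties.*

*(a) $|\Xi|\le2J|e_x|$ and $e_x\Xi\le\big(2J\beta-(1-\beta)\epsilon/2\big)e_x^2$.*

*(b) If $x\ne0$ and $x_k$ keeps its sign throughout the block with probability $1-o(1)$, then $\Xi=\beta f(x)-(1-\beta)u(x)e_x+o(1)|e_x|$.*

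The next lemma is the central step: the alarm identifies the network. Call $\theta$ *far* if $|z|>e_x/\sqrt R$, and *near* otherwise.

**Lemma 5.** *Suppose $e_x\ge R/2$ and $|e_z|\le e_x$.*

*(a) If the network is in $\mathcal G$, then $\beta\le\zeta$.*

*(b) If the network is in $\mathcal B$ and $\theta$ is near, then $Y=(|z|-\mathbb E|z_B|)/(\alpha BF)$ satisfies $Y\ge-O(\nu)$. Moreover, either $Y>m^{-1/2}$ or $\beta\ge1-2\zeta$.*

On a bad network, then, either $z$ approaches zero or the alarm is almost always raised. Both alternatives increase $x-|z|$.

**Lemma 6.** *Suppose that the network is in $\mathcal B$, that $x\ge|z|+1$, and that $\theta$ is far or $x\in I$. For every $\vartheta\in[\frac12,1]$,*

$$\mathbb E\big[\vartheta(x_B-x)-(|z_B|-|z|)\big]\ge2\lambda\alpha Be_x.$$

Lemmas 3–5 give (6) on good networks. Lemma 6 and a barrier argument give failure on bad ones.

## V. Conclusion and Future Work

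In policy evaluation with small steps, the network determines how fast the agents learn. In $\epsilon$-greedy control with linear features and $\gamma^2>\epsilon/2$, it can determine whether they learn, through the exact number of agents and the whole fading law. Under Assumptions 1–3, holding the behavior policy for order $\tau/\mu$ steps removes this dependence and yields a linear speedup.

We have not tried to minimize the number of states. It remains open how small an MDP can separate one agent from two, and whether the period $\tau/\mu$ can be shortened.

## Appendix

### Proof of Lemma 1

Write $\theta_{k+1}-\theta_k=\alpha_k\big(\frac1N\sum_iG_{i,k}(\theta_k)+\mathsf M_k\big)$, where

$$\mathsf M_k=\frac1N\sum_i\big[(h_{i,k}-1)G_{i,k}(\theta_k)+h_{i,k}\,g_{i,k}(\theta^*)\big]+w_k.$$

Given the past, the summands are independent. They are centered, because $\mathbb Eh=1$ and $Q^*$ solves the Bellman equation. Hence $\mathsf M_k$ is a martingale difference with $\mathbb E\|\mathsf M_k\|^2\le8p_h\mathbb E\delta_k^2+2v_N$.

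Since $\mathbb E\delta_k^2\le2\|e\|^2+2\Delta^2$, the Cauchy–Schwarz and Doob inequalities give

$$\Delta^2\le144\alpha^2B^2p_h(\|e\|^2+\Delta^2)+16\alpha^2Bv_N.$$

As $\Delta$ is finite, the first claim follows for small $c_0$. This argument applies to any number of steps up to $B$. The second claim follows from $\mathbb E\mathsf M_k=0$, the Lipschitz bound, and $|\alpha_k-\alpha|\le\bar\alpha B\alpha$. ∎

### Proof of Lemma 2

By Lemma 1 and (6),

$$\mathbb E\delta_B^2\le(1-2\lambda\alpha B+4\alpha\bar\alpha B^2)\|e\|^2+4\alpha B\Delta\|e\|+\Delta^2.$$

Use $4\Delta\|e\|\le\lambda\|e\|^2/2+8\Delta^2/\lambda$ and the bound on $\Delta^2$. For small $c_0$, this gives

$$\mathbb E\delta_B^2\le(1-\lambda\alpha B)\|e\|^2+576\alpha^2Bv_N.$$

Within a block, $\alpha/2\le\alpha_k\le\alpha$ and $\lambda\alpha B\le1$. Iterating therefore proves (2) at multiples of $B$. The first bound of Lemma 1, applied to the last partial block, covers the other times. ∎

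### Proofs of Theorem 2 and Remark 1

For Theorem 2, take $B=K$. The policy is $\pi_\theta$ throughout the block, and the stationary mean of $G_{i,k}(\theta)$ is $\bar g(\theta)$. Thus

$$\|D-\bar g(\theta)\|\le\frac{4\|e\|}K\sum_{k\ge0}2^{-\lfloor k/\tau\rfloor}=\frac{8\tau}K\|e\|.$$

Assumption 3 now gives (6) with $\lambda=\mu/2$, and Lemma 2 applies.

For Remark 1, fix an agent and put $u_k=\mathbb E\langle\phi(s_{i,k},a_{i,k}),e\rangle^2$. Every action has conditional probability at least $\epsilon/|\mathcal A|$, so $\mathbb E(V_\theta-V^*)(s_{i,k+1})^2\le|\mathcal A|u_{k+1}/\epsilon$. With $\gamma'=\gamma\sqrt{|\mathcal A|/\epsilon}<1$, we obtain

$$\sum_{k<B}\mathbb E\langle e,G_{i,k}(\theta)\rangle\le\sum_{k<B}\Big(\gamma'\,\frac{u_k+u_{k+1}}2-u_k\Big)\le\frac{\|e\|^2}2-(1-\gamma')\sum_{k<B}u_k.$$

In any $|\mathcal S|$ consecutive steps, each state–action pair is visited with probability bounded below, whatever the greedy actions are. Since the features span $\mathbb R^d$, we have $\sum_{k<B}u_k\ge c'\lfloor B/|\mathcal S|\rfloor\|e\|^2$ for some $c'>0$. So (6) holds for a large multiple $B$ of $K$. ∎

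### Proof of Lemma 3

We have $f(x)=A'(u)\psi(x)-A(u)e_x$ with $u=u(x)$, where

$$A(u)=\sum_{j=1}^Ju^j\ell_j^2,\qquad A'(u)=\frac{\gamma}{u\Gamma}\sum_{j=2}^Ju^j\ell_j^2.$$

Let $u_+$ be the value of $u(x)$ for $x>0$.

- In the divergent case, $u_+=1-\epsilon/2$. Take $\Gamma=u_+^{-1/2}$.
- In the trap case, $u_+=\epsilon/2$. Take $\Gamma=\max\{u_+^{-1/2},\gamma/(1-u_+)\}$.

In both cases $u_+\Gamma^2\ge1$. We also have $u_+\Gamma<\gamma$, because $\gamma^2>u_+$ and, in the trap case, $u_+<1/2$. The terms of $A(u_+)$ are nondecreasing, so for large $J$,

$$A'(u_+)\ge\frac\gamma{u_+\Gamma}\Big(1-\frac1J\Big)A(u_+)>A(u_+).$$

For $x>0$, $\psi(x)$ equals $R$ in the trap case and $x$ in the divergent case. On $I$ we therefore have $\psi(x)\ge e_x/(1+c)$. This gives $f(x)\ge ce_x$ for small $c$.

Now let $x<0$. In the divergent case, $\psi(x)=0$. In the trap case, $\psi(x)=e_x$ and $u\Gamma=(1-u_+)\Gamma\ge\gamma$, so $A'(u)<A(u)$. In both cases $f(x)$ is a fixed negative multiple of $e_x$, and we decrease $c$ if necessary. ∎

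### Proof of Lemma 4

The vector $G_{i,k}(\theta)$ equals $\phi(s,a)$ times the TD error $\gamma(V_\theta-V^*)(s')-\langle\phi(s,a),e\rangle$. At the hub, this error is

$$-(1-\gamma)\eta e_x+\gamma\kappa(|z|-1)-\kappa ae_z,\qquad a=b_k\omega_{i,k}.$$

Multiply by $\kappa a$ and take expectations. By (9), the expected fraction of the block that an agent spends away from the hub is at most $L\nu+L/B=O(\nu)$. This proves the formula for $D_z$.

For $D_x$, three contributions fall within the stated error:

- At any word, the TD error is $O(\eta|e_x|+|e_z|)$. Words thus contribute $O(\eta^2|e_x|+\eta|e_z|)$.
- Gates contribute $O(\nu\eta|e_x|)$.
- The term $\gamma(V_\theta-V^*)(\text{hub})$ at rung $J$ contributes $O(\nu\eta|e_x|+\nu|e_z|)$.

What remains, for each pass through the ladder, is the sum of $\gamma\ell_j\ell_{j+1}\psi(x)-\ell_j^2e_x$ over the rungs at which the agent climbs. Since $|\psi(x)|\le|e_x|$, this *pass sum* is at most $2J|e_x|$ in absolute value.

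Excursions that start outside $\mathcal T$ occupy at most $3L$ steps of the block per agent. A start at $k_0\in\mathcal T$ without $H_{i,k_0}$ has probability at most $L\nu^2$. Together, these contribute $O(\nu^2|e_x|)$. Let $\Xi$ be the conditional mean of the pass sum given $H_{i,k_0}$, averaged over $i$ and $k_0$. Since $\nu(1-\nu)^L|\mathcal T|/B=\nu+O(\nu^2)$, the formula for $D_x$ follows.

Without an alarm, the pass starts at rung $J$. Its sum is $-e_x$ with conditional probability at least $\epsilon/2$, and zero otherwise. This proves (a).

For (b), replace the greedy action on the ladder by the greedy action for $\theta$. This changes the pass only on an event of conditional probability $o(1)$. The modified pass uses exploration signs that are independent of the alarm. Its mean is $f(x)$ from rung $1$ and $-u(x)e_x$ from rung $J$. ∎

### Proof of Lemma 5

If $\theta$ is far, then (8) shows that $b_k$ is constant throughout the block with probability $1-o(1)$. In that event, an alarm requires a sum of $m$ exploration signs to have absolute value at most $qm/2$. Chebyshev's inequality gives

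$$\beta\le4/(q^2m)+o(1)\le\zeta.\tag{10}$$

From now on $\theta$ is near, so $|e_z|=o(1)e_x$.

*Step 1: The rescaled recursion.* Put $y_k=z_k/(\alpha F)$. In the increment of $z_k$, replace $\theta_k$ by $(x,1)$ and $\alpha_k$ by $\alpha$, and drop the receiver noise. Keep the actual states and actions. By (8), the resulting error $\varepsilon_k$ in the increment of $y_k$ satisfies

$$\mathbb E|\varepsilon_k|\le(2\Delta+2|e_z|+2\bar\alpha Be_x+\tilde\sigma_w)/F=o(1).$$

At the parameter $(x,1)$, the TD error equals $-(1-\gamma)\eta e_x$ at every word of length less than $M-1$. At words of length $M-1$, its absolute value is at most $2\eta e_x$. Consequently,

$$y_{k+1}=y_k-qb_k+d_k,\qquad d_k=b_k\Big(q-\frac1N\sum_jh_{j,k}\omega_{j,k}\Big)+\frac1N\sum_jh_{j,k}E_{j,k}+\varepsilon_k.\tag{11}$$

Here $E_{j,k}=\Lambda$ if agent $j$ is at a kick word. It is zero at all other words of length less than $M-1$, including the hub. At the remaining states, $|E_{j,k}|\le C$.

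The first term of $d_k$ is a martingale difference of variance at most $\bar p$, even conditionally on all the coins. Let $Z[k,k')$ be the largest absolute sum of the $d_j$ over a subinterval of $[k,k')$. Doob's inequality and (9) give

$$\mathbb EZ[k,k')\le C\sqrt{k'-k}+O(\nu)(k'-k)+o(1)\qquad(k\ge L).\tag{12}$$

We also have $\mathbb E|d_k|=O(1)$ for every $k$.

*Step 2: A pathwise inequality.* For $k\le k'$,

$$|y_{k'}|\le\big(|y_k|-q(k'-k)\big)_++2K+Z[k,k').\tag{13}$$

By symmetry, it suffices to bound $y_{k'}$ from above. Suppose that some refresh time in $[k,k']$ has $b=-1$, and take the last one. At that time $y\le0$, and at most $K$ steps from then on have $b=-1$. Hence $y_{k'}\le K+Z[k,k')$.

If there is no such refresh, then $b=1$ at all but at most the first $K$ steps. In that case $y_{k'}\le y_k-q(k'-k)+2K+Z[k,k')$. This proves (13).

*Step 3: Reading the gains.* Condition on $H_{i,k_0}$ and put $k_l=k_0+lm$. The variables $X_l=h_{i,k_l}/N$, $1\le l\le n$, are independent copies of $h/N$. Let $\tilde\Psi(v)=\frac1n\sum_l\min\{X_l,v\}$.

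The distance $\|\tilde\Psi-\Psi_{\mathcal N}\|_\infty$ is at most the integral of the absolute difference between the empirical and true tail functions. Split this integral at $n^{1/4}$. Below that point, the integrand has mean at most $1/(2\sqrt n)$. Above it, the mean at $v$ is at most $2\bar p/v^2$. So

$$\mathbb E\|\tilde\Psi-\Psi_{\mathcal N}\|_\infty\le(\tfrac12+2\bar p)n^{-1/4}\le\rho\zeta/2.$$

Define $Z'$ like $Z[k_0,k_{n+1})$, after subtracting $\Lambda X_l$ from $d_{k_l}$ for each $1\le l\le n$. Agent $i$ then has only one remaining nonzero term $E_{i,k}$, at its last word. The other agents' coins are unaffected by the conditioning. As in (12), the conditional mean of $Z'$ is at most $C\sqrt M$. Doob's inequality gives the same bound for

$$Z''=\max_{0\le l\le n}\Big|S_l-q\sum_{k_l\le k<k_{l+1}}b_k\Big|.$$

By Markov's inequality, outside an event of conditional probability at most $\zeta/2+C\sqrt M\,m^{-2/3}+nm^{-1/8}\le\zeta$, we have

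$$\|\tilde\Psi-\Psi_{\mathcal N}\|_\infty\le\rho,\qquad Z',Z''\le m^{2/3},\qquad\max_lX_l\le m^{1/8}.\tag{14}$$

Assume (14). There are two possibilities.

If $|y_{k_0}|>qm+m^{2/3}$, then $y$ keeps its sign during phase $0$. Hence $|S_0|\ge q(m-2K)-m^{2/3}>qm/2$, and there is no alarm.

Otherwise, (13) gives $|y_{k_1}|\le3m^{2/3}$. Whenever $|y_{k_l}|\le3m^{2/3}$ with $1\le l\le n$, the kick leaves

$$|y_{k_l+1}|\le4m^{2/3}+1+m^{7/8}\le q(m-1).$$

Applying (13) to the rest of the phase gives $|y_{k_{l+1}}|\le3m^{2/3}$. By induction, this bound holds at both ends of every phase $l\ge1$. Summing (11) over such a phase yields

$$|S_l-\Lambda X_l|\le8m^{2/3}\le\rho\Lambda.$$

Thus $\|\hat\Psi-\Psi_{\mathcal N}\|_\infty\le2\rho$. On a good network, separation excludes an alarm. This proves (a).

On a bad network, suppose in addition that $|y_{k_0}|\le\Lambda$. Summing (11) over phase $0$ gives $|S_0|\le\Lambda+5m^{2/3}\le qm/2$, so the alarm is raised. The coin $\chi_{i,k_0}$ is independent of $y_{k_0}$, and $\mathbb P(H_{i,k_0})\ge\nu/2$. Therefore

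$$\beta\ge1-\zeta-\frac2{|\mathcal T|}\sum_{k\in\mathcal T}\mathbb P(|y_k|>\Lambda).\tag{15}$$

*Step 4: Time spent away from zero.* Since $B\ge\nu^{-2}$, (12) and $\mathbb E|d_k|=O(1)$ give $\mathbb EZ[0,B)=O(\nu B)$. By (13),

$$Y=(|y_0|-\mathbb E|y_B|)/B\ge-O(\nu).$$

For $k\in\mathcal T$, apply (12) and (13) on $[k,k+m)$. Since $\Lambda\le qm$,

$$\Lambda\,\mathbb P(|y_k|>\Lambda)\le\mathbb E\min\{|y_k|,qm\}\le\mathbb E|y_k|-\mathbb E|y_{k+m}|+C\sqrt m.$$

Sum over $\mathcal T$. The differences telescope to $m$ terms within $O(1)$ of $|y_0|$, minus $m$ terms within $O(1)$ of $\mathbb E|y_B|$. Hence

$$\Lambda\sum_{k\in\mathcal T}\mathbb P(|y_k|>\Lambda)\le mBY+CB\sqrt m+O(1).$$

If $Y\le m^{-1/2}$, the last term of (15) is at most $Cm^{-1/4}\le\zeta$. This proves (b). ∎

### Proof of Lemma 6

The hypotheses give $e_x\ge R$ and $|e_z|\le e_x$. By Lemma 1 and (8), $\mathbb E(\theta_B-\theta)=\alpha B(D+o(1)e_x)$.

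Suppose first that $\theta$ is far, and let $b$ be the sign of $z$. We have $|z_B|\le bz_B+2(z_B-z)^2/|z|$. Lemma 1 gives $\Delta^2/|z|=\alpha\,o(1)e_x$, because $\alpha\sqrt R\to0$. Also $\bar b=b+o(1)$. Lemma 4 then yields

$$\frac{|z|-\mathbb E|z_B|}{\alpha B}\ge qF+(1-\gamma)\kappa^2|z|-O(\nu)e_x,\qquad|D_x|=O(\nu e_x+\eta|z|).$$

Since $F=\kappa(1-\gamma)\nu^{3/4}e_x$, the claim follows for small $\nu$.

Now suppose that $\theta$ is near and $x\in I$. The expectation in the lemma equals

$$\alpha B\big(\vartheta D_x+FY+o(1)e_x\big).$$

If $Y>m^{-1/2}$, then $FY$ is at least a fixed multiple of $\nu^{3/4}e_x$. This dominates $|D_x|=O(\nu)e_x$, and the claim follows.

Otherwise, Lemma 5 gives $\beta\ge1-2\zeta$. Since $x\ge1$, we have $e_x\le2Rx$, so (8) gives $\Delta=o(1)x$. Thus Lemma 4(b) applies. Together with Lemma 3 and (7), it gives $D_x\ge c\nu e_x/2$. Also $FY\ge-O(\nu^{7/4})e_x$. The expectation is therefore at least $\alpha Bc\nu e_x/8=2\lambda\alpha Be_x$. ∎

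### Conclusion of the proof of Theorem 1

*Good networks.* Use Lemma 4 and $\big||z|-1\big|\le|e_z|$. Bound the cross term $O(\eta)|e_xe_z|$ by Young's inequality. For small $\nu$, this gives

$$\langle e,D\rangle\le\nu e_x\Xi+O(\nu^{3/2})e_x^2-\tfrac12(1-\gamma)\kappa^2e_z^2.\tag{16}$$

We verify (6) in three cases.

1. If $|e_z|\ge|e_x|$, the last term of (16) dominates, since $|\Xi|\le2J|e_x|$.
2. If $|e_z|<|e_x|$ and $x<-R/2$, then $|x|\ge\max\{|e_x|,R/2\}$, so $\Delta=o(1)|x|$. Lemmas 3 and 4(b) give $e_x\Xi\le-(c-o(1))e_x^2$.
3. If $|e_z|<|e_x|$ and $x\ge-R/2$, then Lemma 5(a) gives $\beta\le\zeta$. Lemma 4(a) and (7) give $e_x\Xi\le-ce_x^2$.

Thus (6) holds with $\lambda=c\nu/16$. For large $R$, Lemma 2 proves (i).

*Assumption 3.* Start an agent from stationarity and freeze its policy at $\pi_\theta$. Then $D=\bar g(\theta)$. The proof of Lemma 4 applies unchanged, and its part (b) now holds whenever $x\ne0$. Since $b_k$ is constant, (10) gives $\beta\le\zeta$. The same three cases prove Assumption 3 with $\mu=\lambda$.

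*Bad networks.* Define the barrier $\underline x_k=1$ in the trap case, and $\underline x_k=(R/c)e^{\lambda t_k}$ in the divergent case. Let

$$\Omega=\{(x,z):x-|z|>\underline x_0\},\qquad\xi_k=\frac{x_k-|z_k|-\underline x_k}{x_k+R}.$$

For $\theta_0\in\Omega$, put $\xi^*=\min\{\xi_0,c/4\}>0$. We show that $\xi_k$ stays positive with the stated probability.

Consider a block that starts with $e_x>0$ and a value $\xi>\xi^*/2$, and relabel time as before. Then $\xi<1$ and $x>|z|+1$. The barrier rises during the block by an amount $\Delta\underline x\le2\lambda\alpha Be_x$. Put

$$X=\frac{(1-\xi)(x_B-x)-(|z_B|-|z|)-\Delta\underline x}{e_x},\qquad W=\frac{\max_{k\le B}\|\theta_k-\theta\|+\Delta\underline x}{e_x}.$$

Then $|X|\le2W$ and $\xi_B-\xi=Xe_x/(x_B+R)$. By Lemma 1, $\mathbb EW^2\le C'\alpha^2$, where $C'$ depends only on the construction.

We claim that $\mathbb EX\ge0$ whenever $\xi\le\xi^*$. This follows from Lemma 6 with $\vartheta=1-\xi$, once we check that a near $\theta$ has $x\in I$. In the divergent case, $x>R/c$. In the trap case, $x\le1+(\xi^*+R^{-1/2})(x+R)$, which gives $x\le cR$ for large $R$.

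Call the block an *exit* if $W>\xi^*/8$ or $\xi_B\le\xi^*/2$. At block boundaries, define $U=(\xi^*-\xi)_+^2$ until the first exit, and $U=(\xi^*)^2/4$ from then on. Up to and including the first exit,

$$U_{\rm next}\le U-2(\xi^*-\xi)_+X+32W^2.\tag{17}$$

To check (17), suppose first that $W\le\xi^*/8$. Then $|\xi_k-\xi|\le4W$ throughout the block, and $|\xi_B-\xi-X|\le4W^2$. Also $U_{\rm next}\le(\xi^*-\xi_B)_+^2$, and this function of $\xi_B$ has a $2$-Lipschitz derivative. These facts give (17). If instead $W>\xi^*/8$, both $U_{\rm next}$ and $2(\xi^*-\xi)_+|X|$ are at most $16W^2$, which again gives (17).

Initially $U=0$. Taking expectations in (17) and applying Markov's inequality, we get

$$\mathbb P(\text{some block starting before }T\text{ is an exit})\le\frac{128C'}{(\xi^*)^2}\sum_{k<T}\alpha_k^2.$$

Without an exit, $x_k+R>0$ and $\xi_k>0$ for all $k\le T$. Hence $x_k>\underline x_k$.

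In the divergent case this proves (4), since $R/c\ge\|\theta^*\|$.

In the trap case it gives $\delta_k>R+1\ge\|\theta^*\|$. It also shows that the greedy policy does not climb at rung $J$. The value of that policy at rung $J$ is at most $Q^*(J,-1)=0$, whereas $V^*(J)=R=\|V^*\|_\infty$. This proves (3). ∎
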